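# Quasianalyticity Is the Threshold for Uniqueness of Strong Optimal Controls of Complex Heat Transfer in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control of the wall reflection coefficient in the steady $P_1$ model of complex heat transfer is studied. Strong optimal controls are known to be unique and bang-bang outside the singular set, where the radiation intensity equals the fourth power of the wall temperature. The possible size of this set is investigated. For a ball with analytic coefficients, it is proved that the strong optimal control is unique for every non-constant wall temperature in a log-convex Denjoy–Carleman class if and only if the class is quasianalytic. If the class is not quasianalytic, then, for any analytic domain and coefficients, any two disjoint non-empty open subsets of the wall occur as the absorbing and emitting zones of a strong optimal state. For quasianalytic data, the singular set on a connected flat or spherical part of the wall either fills that part or is covered by countably many Lipschitz curves.

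**Keywords:** Complex heat transfer, diffusion approximation, strong optimal controls, bang-bang principle, unique continuation, Denjoy–Carleman classes.

## 1 Introduction

At high temperatures, the heat balance of a furnace or a cooling channel depends on how its walls reflect radiation. In the diffusion ($P_1$) approximation, the temperature $\theta$ and the mean intensity $\varphi$ solve a semilinear elliptic system, and the reflection properties enter through a Robin coefficient. Unique solvability of this system was proved in [2].

The choice of this coefficient was treated as a control problem in [3], where an analogue of the bang-bang principle was obtained. Chebotarev, Kovtanyuk, Botkin, and Hoffmann [1] then showed that a single control maximizes both fields at every point, and another minimizes them. They called such controls strong optimal. A time-dependent version is studied in [4], and a bang-bang property for a control problem in multi-component media is given in [5].

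The uniqueness and bang-bang statements of [1] exclude the set where $\varphi=\theta_b^4$, with $\theta_b$ the wall temperature. On this singular set, the optimal control is arbitrary. No estimate of its size appears to be known.

This is a question of unique continuation from the boundary. Cauchy data of a non-zero harmonic function can vanish on a boundary set of positive area [6], which causes non-uniqueness in inverse Robin problems [7]. Positive results are available for scalar Robin problems with rough coefficients [8], for two-phase boundary obstacle problems [9], and, in the interior, for weakly coupled systems [10]. They concern homogeneous problems. Here, the equation for $\varphi$ contains the source $\theta^4$. This source does not vanish, its Cauchy data on the singular set are unknown, and it is not known to be smooth up to the wall, because the control jumps.

The present paper shows how far the uniqueness theorem of [1] can be improved. Theorem 2 proves unique continuation for the single quantity $\varphi-\theta_b^4$ on flat and spherical walls, for quasianalytic data and every admissible control. Theorem 3 constructs, in any analytic domain with analytic coefficients, wall temperatures of any non-quasianalytic class with prescribed absorbing and emitting zones. The singular set can then occupy all but an arbitrarily small part of the wall. For a ball, the two results give an exact threshold (Theorem 4).

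The proofs use weighted spaces in the manner of Kondrat'ev [11], the classical majorant method, a chain argument in the spirit of Bang [12], and Angenent's parameter trick [13]. The main step is a single induction on Taylor remainders, which yields the regularity of $\theta$ and the unique continuation for $\varphi$ together.

## 2 Problem setting

Let $\Omega\subset\mathbb R^3$ be a bounded domain with boundary $\Gamma$ and outward normal $\mathbf n$. The model consists of the equations

$$-a\Delta\theta+\mathbf v\cdot\nabla\theta+b\kappa_a(|\theta|\theta^3-\varphi)=0,\tag{1}$$

$$-\alpha\Delta\varphi+\kappa_a(\varphi-|\theta|\theta^3)=0\tag{2}$$

in $\Omega$ and the conditions

$$a\partial_{\mathbf n}\theta+\beta(\theta-\theta_b)=0,\qquad \alpha\partial_{\mathbf n}\varphi+u(\varphi-\theta_b^4)=0\tag{3}$$

on $\Gamma$. The constants $a,b,\alpha,\kappa_a$ are positive. The velocity $\mathbf v$, the heat transfer coefficient $\beta$, and $\theta_b$ are given, and $u$ is the control. Put

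$$w=\varphi-\theta_b^4\quad\text{on }\Gamma.\tag{4}$$

The wall is a net absorber of radiation on $\{w>0\}$ and a net emitter on $\{w<0\}$. The set $\{w=0\}$ is called the *singular set*.

## 3 Problem formalization

Throughout, $\Omega$ is Lipschitz and the following conditions hold:

(i) $\mathbf v\in H^1(\Omega)^3$ and $\operatorname{div}\mathbf v=0$;

(ii) $\beta,u_1,u_2,\theta_b\in L^\infty(\Gamma)$, $\theta_b\ge0$, $u_1<u_2$, and $\beta,u_1$ have positive lower bounds;

(iii) $\beta+\mathbf v\cdot\mathbf n>0$ wherever $\mathbf v\cdot\mathbf n<0$.

Let $U_{ad}=\{u\in L^\infty(\Gamma):u_1\le u\le u_2\}$. Controls that agree a.e. are identified.

**Definition 1.** A control in $U_{ad}$ is *strong maximizing* (*minimizing*) if both components of its state are a.e. at least (at most) those of the state of any other control in $U_{ad}$. A control is *bang-bang* if $u\in\{u_1,u_2\}$ a.e.

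**Theorem 1** (see [2] and [1, Theorems 1–5 and Sect. 5]). *For each $u\in U_{ad}$, problem (1)–(3) has a unique weak solution in $H^1(\Omega)^2$, and this solution is bounded and non-negative. Strong maximizing controls exist. A control $u\in U_{ad}$ is strong maximizing if and only if its state satisfies*

$$u=u_1\ \text{ a.e. on }\{w>0\},\qquad u=u_2\ \text{ a.e. on }\{w<0\}.\tag{5}$$

*Changing $u$ on the singular set does not change the state. The same holds for strong minimizing controls, with $u_1$ and $u_2$ interchanged in (5).*

Thus a strong maximizing or minimizing control is unique exactly when its singular set has zero area. In that case it is bang-bang.

Fix a sequence with $1=m_0\le m_1$ and $m_k^2\le m_{k-1}m_{k+1}$. Then $m_k^{1/k}$ is non-decreasing.

**Definition 2.** A smooth function $f$ belongs to the *Denjoy–Carleman class* $\mathcal C\{m\}$ if, locally, there is a constant $L$ such that

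$$|\partial_\tau^kf|\le L^{k+1}k!\,m_k\quad\text{for all }k\ge0\text{ and all unit vectors }\tau.\tag{6}$$

The class contains the real analytic functions and is closed under products and composition [15]. It is therefore defined on analytic surfaces. It is *quasianalytic* if no non-zero germ in it has zero Taylor series. By the Denjoy–Carleman theorem [14, Theorem 1.3.8], this is equivalent to

$$\sum_{k\ge1}\frac1{k\,m_k^{1/k}}=\infty,\tag{7}$$

and also to $\sum m_{k-1}/(km_k)=\infty$. For example, $m_k=\prod_{j=1}^k\log^\gamma(j+e)$, $\gamma\ge0$, gives the analytic class for $\gamma=0$, and a quasianalytic class exactly for $\gamma\le1$.

## 4 Estimates of Taylor remainders

Let $\Pi=\{x_3=0\}$, $B_r^+=\{|x|<r,\ x_3>0\}$, and $D_r=\{x\in\Pi:|x|<r\}$. For functions $f$ on $\mathbb R^3_+$ and $h$ on $\Pi$, put

$$\|f\|_k^2=\int_{\mathbb R^3_+}\frac{|f|^2}{|x|^{2k+2}},\qquad |h|_k^2=\int_\Pi\frac{|h|^2}{|x|^{2k+1}},\qquad [h]_k=|h1_{D_1}|_k .$$

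**Definition 3.** A function $f$ has an *expansion of order $k$* if there is a polynomial $T_kf$ of degree less than $k$ such that $R_kf=f-T_kf$ satisfies $\|R_kf\|_k<\infty$. For $k\le0$, set $T_kf=0$. On $\Pi$, the norm $|\cdot|_k$ is used.

A non-zero polynomial of degree less than $k$ has infinite $k$-th norm near the origin and finite $k$-th norm near infinity. Hence $T_kf$ is unique. For square integrable functions of bounded support, expansions depend only on the germ at the origin, so the notation also applies to locally defined functions. Lower order expansions are obtained by truncation: $T_kf=\sum_{j<k}f^{[j]}$, where $f^{[j]}$ is homogeneous of degree $j$.

**Lemma 1.** *Let $k\ge1$. Let $W\in H^1(\mathbb R^3_+)$ have bounded support and solve $\Delta W=f$, $\partial_3W|_\Pi=h$ weakly, where $f,h\in L^2$ have expansions of orders $k-2$ and $k-1$. Then $W$ has an expansion of order $k$, $\Delta R_kW=R_{k-2}f$, $\partial_3R_kW=R_{k-1}h$, and, with an absolute constant $C$,*

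$$\begin{aligned}\mathcal N_k(W)&:=k\|R_kW\|_k+\|\nabla R_kW\|_{k-1}+k^{1/2}|R_kW|_k\\&\le C\big(\|R_{k-2}f\|_{k-2}+k^{1/2}|R_{k-1}h|_{k-1}\big).\end{aligned}\tag{8}$$

*Proof.* We first solve $\Delta Z=R_{k-2}f$, $\partial_3Z=R_{k-1}h$ away from the origin. Write $x=e^t\omega$, with $\omega$ in the hemisphere $S^2_+$, and $Z=e^{(k-1/2)t}z$. The problem becomes

$$\big((\partial_t+k)^2-\tfrac14+\Delta_\omega\big)z=\tilde f\quad\text{on }\mathbb R\times S^2_+$$

with Neumann datum $\tilde h$, where $\|\tilde f\|_{L^2}=\|R_{k-2}f\|_{k-2}$ and $\|\tilde h\|_{L^2}=|R_{k-1}h|_{k-1}$.

Give $H^1(\mathbb R\times S^2_+)$ the norm $\|z\|_*^2=k^2\|z\|_{L^2}^2+\|\nabla z\|_{L^2}^2$. The $L^2$ norm of the trace of $z$ is at most $Ck^{-1/2}\|z\|_*$. Therefore the data define a functional of dual norm at most $k^{-1}\|\tilde f\|_{L^2}+Ck^{-1/2}\|\tilde h\|_{L^2}$.

The Neumann eigenvalues of $-\Delta_\omega$ are $l(l+1)$, $l=0,1,\dots$ After the Fourier transform in $t$, the operator acts by the multiplier $p_+p_-$, where $p_\pm=i\xi+k\pm(l+\frac12)$. Since $|p_-|\ge\frac12$, we have $|p_+|\le|p_-|+2k\le5k|p_-|$. Thus

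$$|p_+p_-|\ge\frac{|p_+|^2}{5k}\ge\frac{k^2+\xi^2+l(l+1)}{5k}.$$

So there is a solution with $\|z\|_*\le C(\|\tilde f\|_{L^2}+k^{1/2}\|\tilde h\|_{L^2})$. This is (8) with $Z$ in place of $R_kW$.

Recursion in powers of $x_3$ gives a polynomial $P$ of degree less than $k$ with $\Delta P=T_{k-2}f$ and $\partial_3P|_\Pi=T_{k-1}h$. The function $W-P-Z$ is locally $H^1$ and solves the homogeneous Neumann problem away from the origin. A point has zero capacity, so its even extension is harmonic in $\mathbb R^3$. Its $k$-th norm over $\{|x|>1\}$ is finite, so it is a polynomial of degree less than $k$. Hence $Z=R_kW$. ∎

Now let $Y=(Y_1,Y_2)$ be a weak solution of

$$\Delta Y=\sum_{i=1}^3A_i\partial_iY+\sum_{|\nu|\le4}c_\nu Y^\nu\ \text{ in }B_2^+,\qquad \partial_3Y=GY+c+q\ \text{ on }D_2.\tag{9}$$

Here $A_i,G$ are matrix functions, $c_\nu,c,q$ are vector functions, and $Y^\nu=Y_1^{\nu_1}Y_2^{\nu_2}$. Put $w=Y_2-g$ on $D_2$, with $g$ given. The entries of $A_i,c_\nu,G,c,g$ are called the *coefficients*. The term $q$ is only measurable.

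**Definition 4.** System (9) is *$(\Lambda,n)$-normal* if $\|Y\|_{H^1}+\|Y\|_{L^\infty}+\|q\|_{L^\infty}\le\Lambda$ and each coefficient $f$ is smooth and satisfies $|\partial_\tau^jf|\le\Lambda j!$ for $0\le j\le n$, $|\tau|=1$.

Fix a smooth radial cutoff $\eta$, supported in $\{|x|<2\}$ and equal to $1$ for $|x|\le1$. Put $W=\eta Y$ and $\mathcal N_k=\mathcal N_k(W)$, with $\mathcal N_k=\infty$ if no expansion exists.

**Lemma 2.** *For each $\Lambda\ge1$ there is $K\ge1$ with the following property. Let (9) be $(\Lambda,n)$-normal, $n\ge1$, and suppose that*

$$[q]_k\le\Lambda\big([R_kw]_k+1\big)\quad\text{whenever }1\le k<n\text{ and }\mathcal N_k<\infty.\tag{10}$$

*Then $\mathcal N_n+[R_nw]_n\le K^n$, and $\Delta W$ and $\partial_3W|_\Pi$ have expansions of orders $n-2$ and $n-1$.*

*Proof.* Constants $C,C_0,C_1$ depend only on $\Lambda$. Extend the coefficients by zero to $|x|\ge2$. Then $W$ satisfies (9) in the whole half-space, with $q1_{D_1}$ in place of $q$ and with additional terms in both equations. These terms are supported in $\{1\le|x|\le2\}$ and have $L^2$ norms at most $C$. Their expansions vanish, and all their weighted norms used below are at most $C$.

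Each coefficient $f$ satisfies $|f^{[j]}|,|R_jf|\le\Lambda|x|^j$ for $j\le n$ and all $x$. This follows from Taylor's formula for $|x|<2$ and from a geometric sum for $|x|\ge2$. The identity

$$R_j(fF)=\sum_{i<j}f^{[i]}R_{j-i}F+(R_jf)F\tag{11}$$

therefore gives

$$\|R_j(fF)\|_j\le\Lambda\sum_{i=0}^j\|R_iF\|_i,\tag{12}$$

and likewise on $\Pi$. Taking for $F$ the indicator of $\{|x|<2\}$ shows that the remainders of the coefficients themselves have norms at most $C$. In particular, $[R_kw]_k\le|R_kW|_k+C$.

Let $d_j=K_0^j/(j+1)^2$, where $K_0\ge2$ will be chosen later. With absolute constants,

$$\sum_{i=0}^jd_id_{j-i}\le Cd_j,\qquad \sum_{i=0}^j(j-i+1)d_i\le Cd_j,\qquad j+1\le Cd_j.$$

We prove by induction that $\mathcal N_j\le C_0d_{j-1}$ for $1\le j\le n$. For $j=1$, this follows from Lemma 1, since $\|\Delta W\|_{L^2}+\|\partial_3W\|_{L^\infty(\Pi)}\le C$. This fixes $C_0$. Suppose the bound holds for $j\le k$, where $k<n$.

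*Interior terms.* For $0\le j\le k-1$, the induction hypothesis and the boundedness of $W$ give

$$\|R_j\nabla W\|_j\le Cd_j,\qquad \|R_jW\|_j+\|R_{j+1}W\|_{j+1}\le\frac{Cd_j}{j+1}.$$

Taking the $j$-th norm of $W^{[j]}=R_jW-R_{j+1}W$ over $B_1^+$ yields $\|W^{[j]}\|_{L^2(S^2_+)}\le Cd_j/(j+1)$. Homogeneous polynomials of degree $j$ have even modulus and form a rotation invariant space of dimension at most $(j+1)^2$. Their maximum on the sphere is thus at most $C(j+1)$ times their $L^2(S^2_+)$ norm. Hence $|W^{[j]}|\le Cd_j|x|^j$.

Apply (11) up to three times, with $f$ a component of $W$ and $F$ a bounded monomial in $W$. This gives $\|R_j(W^\nu)\|_j\le Cd_j$ for $1\le|\nu|\le4$ and $j\le k-1$. By (12),

$$\|R_{k-1}\Delta W\|_{k-1}\le Cd_{k-1}.$$

*Boundary terms.* Use (10), (12), and the inequality $(k+1)/j\le2(k-j+1)$ for $1\le j\le k$:

$$(k+1)^{1/2}|R_k\partial_3W|_k\le C(k+1)^{1/2}\Big(1+\sum_{j=1}^kj^{-1/2}\mathcal N_j\Big)\le Cd_{k-1}.$$

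Lemma 1 now gives $\mathcal N_{k+1}\le C_1d_{k-1}\le4C_1K_0^{-1}d_k$, with $C_1$ independent of $K_0$. The choice $K_0=\max(2,4C_1/C_0)$ closes the induction. The assertion follows with a sufficiently large $K$. ∎

## 5 Conditions of uniqueness

In this section, the following is assumed in addition:

(iv) $\Sigma\subset\Gamma$ is connected, relatively open, and contained in a plane or a sphere. The functions $\beta,\theta_b$ on $\Sigma$, and $\mathbf v$ on a neighborhood of $\Sigma$ in $\overline\Omega$, belong to a quasianalytic class $\mathcal C\{m\}$.

Fix any $u\in U_{ad}$ and a point of $\Sigma$. Choose a Möbius transformation $\Psi$ that maps a small half-ball $B_{2\rho}^+$ into $\Omega$, the disc $D_{2\rho}$ into $\Sigma$, and the origin to this point. Since $\Psi$ is conformal and $\theta\ge0$, the pair $Y=(\theta,\varphi)\circ\Psi$ solves a system of the form (9) in $B_{2\rho}^+$, with $g=\theta_b^4\circ\Psi$ and $|q|\le C|w|$. For small $\rho$, its coefficients satisfy (6) with one constant $L\ge1$. Put

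$$r_n=\varepsilon\,m_n^{-1/n},\qquad 0<\varepsilon\le\min(\rho/3,1/L).$$

For $y\in D_\rho$ and $r\le r_n$, the rescaled function $Y(y+rx)$ solves a system of the same form in $B_3^+$. The terms $A_i,G,c,q$ gain a factor $r$, and $c_\nu$ gains $r^2$. Moreover, $r^jm_j\le\varepsilon^j$ for $j\le n$, and Caccioppoli's inequality bounds the $H^1(B_2^+)$ norm in terms of the supremum norms of $Y$ and $q$.

Hence there is $\Lambda$, independent of $y,n,r,\varepsilon$, such that the rescaled system is $(\Lambda-1,n)$-normal and $|q|\le\Lambda|w|$. We take $\Lambda$ so large that this normality also holds for any solution on $y+B_{3r}^+$ with the same coefficients and $q=0$ that differs from $Y$ by at most $1$. Let $K$ be given by Lemma 2, and put $\sigma=1/(20K)$.

If $Z\in H^1(B_2^+)$ vanishes on the spherical part of the boundary, then

$$\|Z\|_X:=\|Z\|_{H^1}+\|Z\|_{L^\infty}\le C\big(\|\Delta Z\|_{L^2(B_2^+)}+\|\partial_3Z\|_{L^4(D_2)}\big),\tag{13}$$

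and $Z$ is continuous up to $D_2$ when the right-hand side is finite. This follows from the energy estimate and, after even reflection, from the Green representation in a ball. Applied to $\eta Y$, it shows that $w$ is continuous on $\Sigma$. Fix $\varepsilon$ so small that the factors $r$ and $r^2$ make the map in Step 1 below $\frac12$-Lipschitz.

**Definition 5.** The function $w$ is *$n$-small at* $y\in D_\rho$ if $\|w\|_{L^2(y+D_{\sigma r_n})}\le r_ne^{-n}$.

**Lemma 3.** *There is an integer $Q\ge2$ with the following property. Let $y,y'\in D_\rho$, $N\ge n\ge1$, and*

$$|y-y'|\le\sigma r_n,\qquad N\ge Qn\big(1+\log(r_n/r_N)\big).\tag{14}$$

*If $w$ is $N$-small at $y$, then it is $n$-small at $y'$.*

*Proof.* Constants below are independent of $y,y',n,N,Q$. Rescale about $y$ by $r_n$, and put $s=\sigma r_N/r_n\le\sigma$. The hypothesis becomes $\|w\|_{L^2(D_s)}\le(s/\sigma)e^{-N}$. Since $q$ is bounded, $\|q\|_{L^4(D_s)}\le Ce^{-N/2}$.

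*Step 1: removal of $q$ near the origin.* To $Z$ in the unit ball of $X$, assign the solution of the mixed problem in (13) with Laplacian

$$\sum_iA_i\partial_iZ+\sum_\nu c_\nu\big((Y+Z)^\nu-Y^\nu\big)$$

and Neumann datum $GZ-q1_{D_s}$. This map is $\frac12$-Lipschitz, and for large $Q$ it preserves the unit ball. Its fixed point gives a solution $\tilde Y=Y+Z$ of (9) with $\tilde q=q1_{\{|x|>s\}}$ and

$$\|\tilde Y-Y\|_X\le Ce^{-N/2}\le1.\tag{15}$$

The new system is $(\Lambda,n)$-normal. Put $\tilde w=\tilde Y_2-g$.

*Step 2: the Taylor polynomials of $\tilde w$ are small.* Rescale once more, by $s/3$. The total scale is $\sigma r_N/3$, and $\tilde q$ now vanishes on $D_3$. The resulting system is therefore $(\Lambda,N)$-normal. By Lemma 2 and (15), the function $w'(x)=\tilde w(sx/3)$ satisfies

$$[R_pw']_p\le K^p\quad(1\le p\le N),\qquad\|w'\|_{L^2(D_1)}\le Ce^{-N/2}.$$

Consequently, $\|T_pw'\|_{L^2(D_\delta)}\le(K\delta)^p+Ce^{-N/2}$ for $0<\delta\le1$.

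Every polynomial $P$ on $\Pi$ of degree less than $p$ satisfies $|P^{[j]}(x)|\le C_2^p\|P\|_{L^2(D_1)}|x|^j$, with an absolute constant $C_2\ge1$. To see this, expand $P$ in Legendre polynomials on a square inside $D_1$. Apply this bound to $P(x)=(T_pw')(\delta x)$ with

$$\delta=\frac1{eKC_2},\qquad p=\Big\lfloor\frac N{2\log(eC_2)}\Big\rfloor.$$

Since $C_2^p(K\delta)^p=e^{-p}$ and $C_2^pe^{-N/2}\le e^{-p}$, we obtain

$$|\tilde w^{[j]}(x)|\le Ce^{-p}\Big(\frac{3|x|}{\delta s}\Big)^j,\qquad j<p.$$

Now $\log(1/s)=\log(1/\sigma)+\log(r_n/r_N)$. For large $Q$, (14) and (15) thus give $p\ge n$ and

$$|T_k\tilde w|+|\tilde w-w|\le s^{n+1}\quad\text{on }D_1,\qquad k\le n.\tag{16}$$

*Step 3: return to the scale $r_n$.* By (16), $|\tilde q|\le\Lambda(|R_k\tilde w|+s^{n+1})1_{\{|x|>s\}}$ on $D_1$. Also, $[s^{n+1}1_{\{|x|>s\}}]_k^2\le\pi s\le1$ for $k\le n$. So $\tilde Y$ satisfies (10), and Lemma 2 gives $[R_n\tilde w]_n\le K^n$. Using (16) again,

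$$\|w\|_{L^2(D_{2\sigma})}\le(2\sigma K)^n+s^{n+1}\le10^{-n}+20^{-n}\le e^{-n}.$$

The rescaled image of $y'+D_{\sigma r_n}$ lies in $D_{2\sigma}$, which completes the proof. ∎

Call $y$ a *flat point* if $w^2|x-y|^{-k}$ is integrable near $y$ for every $k$.

**Theorem 2.** *Let (i)–(iv) hold, and let $u\in U_{ad}$. Then either $w\equiv0$ on $\Sigma$, or $w$ has no flat point in $\Sigma$ and $\Sigma\cap\{w=0\}$ is covered by countably many Lipschitz curves.*

*Proof.* Work in a chart as above, and suppose that $y_0\in D_\rho$ is flat. Rescale about $y_0$ by $r_N$. Then $R_kw=w$ for all $k$, so (10) holds, and Lemma 2 gives $[w]_N\le K^N$. Thus $w$ is $N$-small at $y_0$ for every $N$.

Define integers $n_0=1<n_1<\dots$ as follows. Given $n=n_i$, let $t\ge1$ be the least integer with $r_{Qnt}\ge e^{1-t}r_n$, and put $n_{i+1}=Qnt$. Each integer $t'\ge1$ that fails this inequality satisfies

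$$\sum_{Qnt'<j\le Qn(t'+1)}\frac{r_j}j\le e^{1-t'}r_n.$$

By (7), $\sum r_j/j=\infty$, so $t$ exists. The same bound gives

$$\sum_{n_i<j\le n_{i+1}}\frac{r_j}j\le(\log Q+2)\,r_{n_i}.$$

Hence $\sum_ir_{n_i}=\infty$. By construction, $(n,N)=(n_i,n_{i+1})$ satisfies the second inequality in (14).

Fix $y\in D_\rho$ and $i$. Choose $I>i$ with $\sigma(r_{n_i}+\dots+r_{n_{I-1}})\ge2\rho$. Move along the segment from $y_0$ to $y$ in steps of length at most $\sigma r_{n_{I-1}},\dots,\sigma r_{n_i}$. Starting from $n_I$-smallness at $y_0$, Lemma 3 shows that $w$ is $n_i$-small at $y$. Since $i$ is arbitrary and $w$ is continuous, $w(y)=0$.

Thus one flat point in $D_\rho$ forces $w=0$ on $D_\rho$. The set of flat points is therefore open and closed in $\Sigma$. If it is non-empty, then $w\equiv0$ on $\Sigma$.

Suppose now that there are no flat points. Take a zero $y\in D_\rho$ of $w$ as the origin. Let $n\ge1$ be the least integer for which $w^2|x|^{-2n-1}$ is not locally integrable, and rescale by $r_n$. Then $T_kw=0$ for $k<n$, so Lemma 2 applies. The polynomial $P=T_nw$ is non-zero and homogeneous of degree $n-1$.

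Put $Z=R_nW$, so that $w=P+Z_2-R_ng$ on $D_1$. There $\partial_3Z=GZ+q+\psi$, where $\psi=GT_nW+c-\partial_3T_nW$ is smooth. By Lemmas 1 and 2, $[\psi]_{n-1}<\infty$. Hence $\psi=O(|x|^{n-1})$ and

$$|\partial_3Z|\le C(|Z|+|x|^{n-1})\quad\text{on }D_1.$$

Consider the functions $t^{1/2-n}Z(tx)$, $0<t<\frac12$, on the half-shell $\frac14<|x|<2$. Since $\mathcal N_n$ and $\|\Delta Z\|_{n-2}$ are finite, they are bounded in $H^1$, and their Laplacians are bounded in $L^2$. Their Neumann data are bounded in $L^4$ by the trace theorem. Estimate (13), with a cutoff, bounds them uniformly on $\frac12\le|x|\le1$. Therefore

$$w(x)=P(x)+O(|x|^{n-1/2}).$$

So each zero of $w$ is the vertex of a truncated open double cone that contains no zeros. The axis, aperture, and height can be chosen from fixed countable sets. A sufficiently small set of zeros sharing these parameters lies on a Lipschitz graph. Countably many such sets, in countably many charts, cover all the zeros. ∎

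Theorem 2 applies, in particular, to each face of a polyhedral channel such as that of [1, Sect. 6], provided the data are analytic up to that face.

## 6 Examples with a prescribed singular set

The next lemma covers both the model and its linearization at a constant state.

**Lemma 4.** *Let $\Gamma$ and $\mathbf v$ be smooth, let $\beta,\theta_b$ be continuous, and let $H(t)=|t|t^3$ or $H(t)=4t$. Here $\theta_b$ may have either sign. Let $\theta,\varphi\in C^2(\Omega)\cap C^1(\overline\Omega)$ satisfy (1), (2) with $H(\theta)$ in place of $|\theta|\theta^3$, and the first condition in (3). Suppose that*

$$\varphi\ge H(\theta_b),\qquad\partial_{\mathbf n}\varphi\le0\quad\text{on }\Gamma,$$

*or that both inequalities are reversed. Then $\theta$ and $\theta_b$ equal the same constant, and $\varphi=H(\theta)$.*

*Proof.* Since $H$ is odd, it suffices to treat the displayed case. Let $\ell=\max(\max\varphi,\max H(\theta))$ and $\psi=\ell-\varphi\ge0$. Then $-\alpha\Delta\psi+\kappa_a\psi\ge0$ and $\partial_{\mathbf n}\psi\ge0$. By the strong maximum principle and Hopf's lemma, either $\psi\equiv0$ or $\psi>0$ on $\overline\Omega$.

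In the second case, $H(\theta)=\ell>\varphi$ at a maximum point of $\theta$. By (1), this point lies on $\Gamma$. There $\partial_{\mathbf n}\theta\ge0$, so $\theta_b\ge\theta$ and $\varphi\ge H(\theta_b)\ge\ell$, a contradiction. Thus $\varphi\equiv\ell$, and (2), (3) give the rest. ∎

**Theorem 3.** *Let $\Gamma$ be real analytic, and let $\mathbf v$ on $\overline\Omega$ and $\beta,u_1,u_2$ on $\Gamma$ be real analytic. Suppose that $\mathcal C\{m\}$ is not quasianalytic. Then, for any disjoint non-empty open sets $\Gamma_+,\Gamma_-\subset\Gamma$, there is a positive non-constant $\theta_b\in\mathcal C\{m\}$ for which the strong maximizing state satisfies*

$$\{w>0\}=\Gamma_+,\qquad\{w<0\}=\Gamma_-.$$

*The same holds, with a possibly different $\theta_b$, for the strong minimizing state.*

*Proof.* We prescribe $w$ and solve for $\theta_b$. Only the maximizing case is treated; for the other, interchange $u_1$ and $u_2$.

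*Step 1: profiles.* By [14, Theorem 1.3.5], for any positive, non-increasing, summable sequence $(a_j)_{j\ge0}$ there is a smooth $\chi\ge0$ with integral $1$, support in $[0,\sum a_j]$, and $|\chi^{(k)}|\le2^k/(a_0\cdots a_k)$.

Put $M_k=k!\,m_k$ and $\mu_k=M_k/M_{k-1}$ for $k\ge1$, and $M_k=\mu_k=1$ for $k\le0$. Then $\sum_{k\ge1}1/\mu_k<\infty$. The choice $a_j=\min(\delta,1/\mu_{j-2})$, with $\delta$ small, gives bump functions of arbitrarily small support with $|\chi^{(k)}|\le C_\delta2^kM_{k-2}$. Sum countably many translates of their tensor products, with sufficiently small positive weights. This gives functions $f_\pm\ge0$ on $\mathbb R^3$ such that $\Gamma\cap\{f_\pm>0\}=\Gamma_\pm$ and $\partial^\gamma f_\pm\in\mathcal C\{m\}$ for $|\gamma|\le2$.

*Step 2: the state.* For small $s$, seek $(\theta,\varphi,t)\in C^{2,1/2}(\overline\Omega)^2\times\mathbb R$ satisfying (1), (2), and

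$$\begin{aligned}&a\partial_{\mathbf n}\theta+\beta\big(\theta-(\varphi-sf_++tf_-)^{1/4}\big)=0,\\&\alpha\partial_{\mathbf n}\varphi+su_1f_+-tu_2f_-=0,\qquad\int_\Omega(\varphi-1)\,dx=0.\end{aligned}\tag{17}$$

For $s=0$, the triple $(1,1,0)$ is a solution. The linearized problem there has the form in Lemma 4, with $H(t)=4t$ and

$$\dot\varphi-4\dot\theta_b=\dot sf_+-\dot tf_-,\qquad \alpha\partial_{\mathbf n}\dot\varphi=-\dot su_1f_++\dot tu_2f_-,$$

where the first equality defines $\dot\theta_b$.

If $\dot s=0$, Lemma 4 gives $\dot t=0$ and shows that $\dot\varphi=4\dot\theta$ is constant. The integral condition makes this constant zero. So the derivative with respect to $(\theta,\varphi,t)$ is injective. By Schauder theory for the Neumann problem, it is Fredholm of index zero into $C^{0,1/2}(\overline\Omega)^2\times C^{1,1/2}(\Gamma)^2\times\mathbb R$, hence invertible. The implicit function theorem gives a branch of solutions.

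On this branch $t'(0)>0$. Otherwise, Lemma 4 with $\dot s=1$ would give $f_+-t'(0)f_-=0$ on $\Gamma$, which is false. Fix a small $s>0$, so that $t>0$, and put

$$\theta_b=(\varphi-sf_++tf_-)^{1/4}.$$

Let $u=u_1$ on $\Gamma_+$ and $u=u_2$ elsewhere. Then (1)–(3) hold, $w=sf_+-tf_-$, and (5) is satisfied. By Theorem 1, this is the strong maximizing state. The function $\theta_b$ is not constant, since a constant wall temperature gives $w=0$.

*Step 3: regularity.* It remains to show that $\varphi|_\Gamma\in\mathcal C\{m\}$. Let $-\Delta\zeta=1$ in $\Omega$ and $\zeta=0$ on $\Gamma$. Then $\zeta$ is analytic on $\overline\Omega$ [16], and $\nabla\zeta\ne0$ on $\Gamma$. For small $\lambda\in\mathbb R^3$, let $\Phi_\lambda$ be the time-one flow of the field $\lambda\times\nabla\zeta$. It maps $\overline\Omega$ onto itself and is analytic in $(\lambda,x)$.

Pull back (1), (2), (17) by $\Phi_\lambda$, and replace $f_\pm\circ\Phi_\lambda$ by independent parameters $F_\pm\in C^2(\Gamma)$. The resulting equation is analytic in the unknowns and in $(s,\lambda,F_+,F_-)$. By the analytic implicit function theorem, its unique solution near $(1,1,0)$ is an analytic map $\mathcal G$ of these parameters near $(0,0,f_+,f_-)$. If $s$ was chosen small enough, uniqueness gives, for all small $\lambda$,

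$$(\theta\circ\Phi_\lambda,\ \varphi\circ\Phi_\lambda,\ t)=\mathcal G(s,\lambda,f_+\circ\Phi_\lambda,f_-\circ\Phi_\lambda).$$

By Step 1, the maps $\lambda\mapsto f_\pm\circ\Phi_\lambda\in C^2(\Gamma)$ satisfy (6). Composition with an analytic map of Banach spaces preserves such bounds, by Faà di Bruno's formula and the inequality $m_im_j\le m_{i+j}$. Thus $\lambda\mapsto\varphi(\Phi_\lambda(x))$ belongs to $\mathcal C\{m\}$ for each $x\in\Gamma$. Restricted to $\lambda\perp\mathbf n(x)$, the map $\lambda\mapsto\Phi_\lambda(x)$ is an analytic chart of $\Gamma$ at $x$. Hence $\varphi|_\Gamma$ and $\theta_b$ belong to $\mathcal C\{m\}$. ∎

Theorem 3 lists all pairs of zones that a smooth non-constant $\theta_b$ can produce. Indeed, for a strong optimal control, $w$ is Hölder continuous, and by (5) so is $uw$. The state is then $C^1$ up to $\Gamma$, and Lemma 4 shows that neither zone is empty.

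**Theorem 4.** *Let $\Omega$ be a ball, and let $\mathbf v,\beta,u_1,u_2$ be real analytic as in Theorem 3. The following statements are equivalent:*

*(a) the class $\mathcal C\{m\}$ is quasianalytic;*

*(b) for every non-constant $\theta_b\ge0$ in $\mathcal C\{m\}$, the strong maximizing control is unique;*

*(c) for every such $\theta_b$, all strong maximizing controls are bang-bang.*

*If they hold, the singular set for every such $\theta_b$ is covered by countably many Lipschitz curves. If they fail, then for each $\delta>0$ there is such a $\theta_b$ whose singular set has area greater than $|\Gamma|-\delta$. The same is true for strong minimizing controls.*

*Proof.* Assume (a), and apply Theorem 2 with $\Sigma=\Gamma$. If $w\equiv0$, then $\partial_{\mathbf n}\varphi=0$, the state is smooth by elliptic regularity, and Lemma 4 makes $\theta_b$ constant. So the second alternative holds, and Theorem 1 gives (b) and (c).

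If (a) fails, apply Theorem 3 to two disjoint small caps of total area less than $\delta$. Outside the caps, the control can be set equal to $u_1$, $u_2$, or $(u_1+u_2)/2$ without losing strong optimality. Thus (b) and (c) fail. ∎

**Corollary 1.** *In the setting of Theorem 4, the functional $\int_\Omega(\theta^2+\varphi^2)\,dx$ has a unique maximizer (minimizer) in $U_{ad}$ for every non-constant $\theta_b\ge0$ in $\mathcal C\{m\}$ if and only if (7) holds.*

*Proof.* The functional is strictly increasing in both non-negative fields, so its optimal controls are exactly the strong ones. ∎

## 7 Conclusion

The exceptional set in the uniqueness theorem of [1] cannot be removed by assuming that the wall temperature is $C^\infty$, Gevrey of order greater than one, or of any other non-quasianalytic class $\mathcal C\{m\}$. For such data, the optimal control can be undetermined on nearly the whole wall. In a ball with analytic coefficients, quasianalyticity is exactly the condition that makes this set negligible for all non-constant wall temperatures of the class.

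The examples work in every analytic domain, but Theorem 2 has been proved only for flat and spherical walls. These can be flattened conformally, so that the principal part in (9) remains the Laplacian. Whether the same threshold holds for all analytic walls is left open.
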